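# A short complexity proof for the $t-\sqrt t$ search direction in monotone horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Xi and Yuan studied a full-Newton step method for the monotone horizontal linear complementarity problem, with the search direction generated by $\varphi(t)=t-\sqrt t$. Their theorem states that, from the feasible starting point $x^0=y^0=e$ and with update parameter $\theta=1/(27\sqrt n)$, the method needs $O(\sqrt n\log\frac n\epsilon)$ iterations. This note gives a short, self-contained proof. One scalar identity shows that the full step is strictly feasible, bounds the complementarity gap, and controls the proximity after the step and the barrier update together. The proof covers every $n\ge1$, every $0<\theta\le 1/(7\sqrt n)$, and every strictly feasible start at which the direction is defined and the proximity is below $1/2$.

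**Keywords:** horizontal linear complementarity problem, interior-point method, full-Newton step, algebraically equivalent transformation, complexity

## Introduction

Path-following methods for monotone linear complementarity problems go back to Kojima et al. (1989). Darvay (2003) obtained further search directions by applying a function $\varphi$ to the centering equation before linearizing it, and analyzed $\varphi(t)=\sqrt t$.

The choice $\varphi(t)=t-\sqrt t$ is due to Darvay et al. (2016), who treated linear optimization. It was extended to horizontal problems over symmetric cones by Asadi et al. (2020) and to sufficient linear complementarity problems by Darvay et al. (2021). Illés et al. (2024) placed it in a class of transformations with a common analysis, which Lee and Yun (2026) carried over to infeasible methods. Ma et al. (2026) include a short analysis of a Newton method for sufficient problems, but for a different direction. The result reproved here is Theorem 4.1 of Gong et al. (2023).

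The analyses of this direction known to me proceed in three stages. Feasibility of the full step comes from a continuity argument in the step length. Quadratic convergence is then proved for a fixed barrier parameter. Finally, the effect of reducing that parameter is estimated. In Gong et al. (2023), the last two stages require a lemma on decreasing functions, several auxiliary functions, and estimates of nested radicals.

This note replaces the three stages by one calculation. After scaling, the new iterates are $w+r$ and $w-r$, where $r$ is small and an identity forces every coordinate of $w$ to be at least $1$. Feasibility is then immediate, and the same formula bounds each coordinate of the next proximity vector. No continuity argument, quadratic convergence lemma or separate update lemma is needed.

Several ingredients are borrowed. The scaling and the use of the sum and difference of the scaled directions are standard (Roos et al., 1997; Darvay, 2003). Estimating coordinates of opposite sign separately is familiar from Mizuno et al. (1993). The comparison of the direction with $1-t^2$, used in Case 2 below, occurs in Gong et al. (2023) and Illés et al. (2024). The contribution here is the use of identity (6) and the factorization (8) to obtain everything at once. No result from these papers is assumed.

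## The monotone HLCP

Let $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for $x,y\in\mathbb R^n$ with

$$Ny-Mx=q,\qquad x^Ty=0,\qquad x,y\ge0. \tag{1}$$

Products, quotients, powers and functions of vectors are taken coordinatewise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Two assumptions are made.

### Interior point condition

A strictly feasible pair is given, that is, a pair $x^0,y^0>0$ with $Ny^0-Mx^0=q$.

### Monotonicity

If $Nb-Ma=0$, then $a^Tb\ge0$.

## Search directions for HLCP

Let $(x,y)$ be strictly feasible, let $\mu>0$, and put $v=\sqrt{xy/\mu}$. The centering equation $xy=\mu e$ is rewritten as $\varphi(xy/\mu)=\varphi(e)$, with $\varphi(t)=t-\sqrt t$ on $t>1/4$. The direction is therefore defined for $v>e/2$. Since $\varphi(e)-\varphi(v^2)=v-v^2$ and $\varphi'(v^2)=(2v-e)/(2v)$, the Newton system is

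$$N\Delta y-M\Delta x=0,\qquad y\Delta x+x\Delta y=2\mu vh, \tag{2}$$

where

$$h=f(v),\qquad f(t)=\frac{t(1-t)}{2t-1}\quad\left(t>\tfrac12\right).$$

The proximity measure is $\delta=\delta(x,y,\mu)=\|h\|$. In the notation of Gong et al. (2023), $h=p_v/2$ and $\delta=\|p_v\|/2$.

Introduce

$$d_x=\frac{v\Delta x}{x},\qquad d_y=\frac{v\Delta y}{y},\qquad r=\frac{d_x-d_y}{2}.$$

Because $xy=\mu v^2$, the second equation of (2) reads $d_x+d_y=2h$. Hence

$$d_x=h+r,\qquad d_y=h-r,\qquad \frac{\Delta x\Delta y}{\mu}=d_xd_y=h^2-r^2. \tag{3}$$

## Primal-dual interior-point algorithm for HLCP

With the threshold $\tau=1/2$, define the neighborhood

$$\mathcal N=\left\{(x,y,\mu):\ (x,y)\text{ strictly feasible},\ \mu>0,\ v>\tfrac12e,\ \delta(x,y,\mu)<\tfrac12\right\}.$$

1. Choose $\epsilon>0$, $\theta\in(0,1)$ and a starting triple $(x,y,\mu)=(x^0,y^0,\mu^0)\in\mathcal N$.
2. Stop if $x^Ty\le\epsilon$.
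3. Solve (2), replace $(x,y,\mu)$ by
$$(x_+,y_+,\mu_+)=\big(x+\Delta x,\ y+\Delta y,\ (1-\theta)\mu\big), \tag{4}$$
and return to step 2.

This is the algorithm of Gong et al. (2023), whose default value is $\theta=1/(27\sqrt n)$. The update of $\mu$ and the value of $\tau$ are omitted from their listing and are taken from their Lemmas 4.6 and 4.7.

## Convergence analysis

**Lemma 1.** *System (2) has a unique solution, and it satisfies*

$$\|r\|\le\|h\|=\delta. \tag{5}$$

*Proof.* For any solution, (3) and monotonicity give $\|h\|^2-\|r\|^2=\Delta x^T\Delta y/\mu\ge0$. The same calculation with $h$ replaced by $0$ shows that a solution of the homogeneous system has $r=0$, and so $\Delta x=\Delta y=0$. The square system (2) is therefore nonsingular. ∎

**Lemma 2.** *If $v>e/2$, then $w=v+h$ satisfies*

$$w^2-w=h^2, \tag{6}$$

*and consequently*

$$e\le w\le e+h^2. \tag{7}$$

*Proof.* By the definition of $f$, we have $w=v^2/(2v-e)>0$. Thus $v^2=2vw-w$, and $h^2=(w-v)^2=w^2-w$. Now $w(w-e)=h^2\ge0$ gives $w\ge e$, and then $w-e\le w(w-e)=h^2$. ∎

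**Lemma 3.** *Let $0<\theta\le1/(7\sqrt n)$ and $(x,y,\mu)\in\mathcal N$. Then $(x_+,y_+,\mu_+)\in\mathcal N$ and $x_+^Ty_+\le\mu(n+\frac12)$.*

*Proof.* The step preserves $Ny-Mx=q$. By (3),

$$x_+=\frac xv\,(w+r),\qquad y_+=\frac yv\,(w-r),\qquad x_+y_+=\mu\,(w^2-r^2). \tag{8}$$

Since $w_i\ge1$ and $|r_i|\le\delta<1/2$, both $x_+$ and $y_+$ are positive. By (6) and (7), $w^2=w+h^2\le e+2h^2$, so

$$x_+^Ty_+\le\mu(n+2\delta^2)\le\mu\left(n+\tfrac12\right).$$

The new scaled vector is

$$u=\sqrt{\frac{x_+y_+}{\mu_+}}=\sqrt{\frac{w^2-r^2}{1-\theta}}.$$

We have $(1+\theta)^2(1-\theta)=1+\theta(1-\theta-\theta^2)\ge1$. Together with (7), this gives

$$u_i^2\ge1-r_i^2>\tfrac34,\qquad u_i\le(1+\theta)w_i\le(1+\theta)(1+h_i^2).$$

In particular, $u>e/2$. It remains to bound $\|f(u)\|$.

*Case 1: $u_i\ge1$.* Then $u_i\le 2u_i-1$, so

$$|f(u_i)|\le u_i-1\le\theta+(1+\theta)h_i^2.$$

*Case 2: $u_i<1$.* Then $(2u_i-1)(1+u_i)=u_i+(2u_i^2-1)>u_i$, so

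$$|f(u_i)|=\frac{u_i\,(1-u_i^2)}{(2u_i-1)(1+u_i)}\le1-u_i^2\le r_i^2.$$

Sum the squares of these bounds. The triangle inequality, the inequality $\|z^2\|\le\|z\|^2$ and (5) yield

$$\delta(x_+,y_+,\mu_+)^2\le\|r^2\|^2+\|\theta e+(1+\theta)h^2\|^2\le\delta^4+\big(\theta\sqrt n+(1+\theta)\delta^2\big)^2. \tag{9}$$

Since $\delta<1/2$ and $\theta\le\theta\sqrt n\le1/7$, the right-hand side is less than

$$\frac1{16}+\left(\frac17+\frac87\cdot\frac14\right)^2=\frac1{16}+\frac9{49}<\frac1{16}+\frac9{48}=\frac14.\qquad∎$$

**Theorem 1.** *Let (1) be monotone, let $0<\theta\le1/(7\sqrt n)$, and let $(x^0,y^0,\mu^0)\in\mathcal N$. Then the algorithm is well defined and all its iterates lie in $\mathcal N$. It returns a strictly feasible pair with $x^Ty\le\epsilon$ after at most*

$$1+\left\lceil\frac1\theta\,\max\left\{0,\ \log\frac{\mu^0(n+\frac12)}{\epsilon}\right\}\right\rceil \tag{10}$$

*iterations. In particular, if $x^0=y^0=e$ is feasible, $\mu^0=1$, and $\theta=1/(27\sqrt n)$ or $\theta=1/(7\sqrt n)$, then $O(\sqrt n\log\frac n\epsilon)$ iterations suffice.*

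*Proof.* By Lemmas 1 and 3 and induction, every step exists and stays in $\mathcal N$. Step $k\ge1$ uses the parameter $(1-\theta)^{k-1}\mu^0$, so

$$(x^k)^Ty^k\le(1-\theta)^{k-1}\mu^0\left(n+\tfrac12\right)\le\exp\big(-\theta(k-1)\big)\,\mu^0\left(n+\tfrac12\right).$$

This is at most $\epsilon$ once $k$ reaches (10). The triple $(e,e,1)$ has $v=e$ and $\delta=0$, so it belongs to $\mathcal N$ whenever it is feasible. ∎

As usual, the $O$-notation refers to $n/\epsilon$ bounded away from $1$, say $\epsilon\le n/2$. The explicit bound (10) holds for every $\epsilon>0$. The case $\theta=1/(27\sqrt n)$ is Theorem 4.1 of Gong et al. (2023).

**Remark.** Reducing $\mu$ before each step, rather than after it, amounts to starting from $(e,e,1-\theta)$ in place of $(e,e,1)$. For that triple $e\le v\le(1+\theta)e$, so $\delta\le\|v-e\|\le\theta\sqrt n<1/2$. Theorem 1 therefore covers this order as well.

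## Conclusion and future work

For the monotone HLCP, the complexity bound for the $t-\sqrt t$ direction follows from the identity $w^2-w=h^2$ and the single estimate (9). The direction, proximity measure and threshold are those of Gong et al. (2023). The admissible update parameter grows from $1/(27\sqrt n)$ to $1/(7\sqrt n)$, and the restriction $n\ge4$ in their Lemma 4.6 disappears. The order of the iteration bound is unchanged.

Two questions are left open. One is whether the factorization (8) shortens the analysis for other transformations in the class of Illés et al. (2024). The other is whether the coordinatewise argument has an equally short counterpart over symmetric cones.
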